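# GENERIC NONCONVERGENCE OF THE LARGEST STEP ALGORITHM UNDER POWER TRANSFORMATIONS OF THE CENTERING EQUATION

Claude

*Autonomous unpublished manuscript*

The largest step path following algorithm is known to generate convergent iterates for monotone linear complementarity problems with an interior point and a strictly complementary solution. We study the same algorithm when the centering equation is raised to a power $p>0$ before being linearized. The choice $p=1/2$ gives Darvay's direction. In sufficiently small Euclidean neighborhoods of the central path, the usual complexity bound holds for every $p$, but the iterates converge on all such problems if and only if $p\ge1$.

For $p<1$ the failure is generic. For any radius up to $1/4$ and almost every optimal face of dimension between $2$ and $n-2$, no infinite sequence of iterates converges. For $p=1/2$ we also find an exact threshold for nonconvergence from almost every starting point, in a class of linear programs with multiple solutions. Such nonconvergence occurs when one minimizes the distance to a facet over almost any polytope that is not a simplex.

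**1. Introduction.** We consider the monotone horizontal linear complementarity problem

$$
xs=0,\qquad Qx+Rs=b,\qquad x,s\ge 0, \tag{P}
$$

where $Q,R\in\mathbb R^{n\times n}$, $n\geq2$, and $Qu+Rv=0$ implies $u^Tv\ge0$. Throughout, (P) has an interior feasible point and a strictly complementary solution.

Path following methods linearize the centering equation $xs=\gamma\mu e$, where $\mu=x^Ts/n$. The largest step algorithm takes a full Newton step, with $\gamma$ as small as a Euclidean neighborhood of radius $\alpha$ around the central path permits. Bonnans and Gonzaga (1996) proved that its iterates converge for $\alpha\le1/4$, even when the solution is not unique. Their theorem covers any sequence of full or damped Newton steps that stays in this neighborhood and reduces $\mu$ R-linearly.

One may hope to extend that theorem to other directions that follow the path equally well. We test this on the equivalent equations $(xs)^p=(\gamma\mu)^pe$, and reach the following conclusions.

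- For $p\ge1$ and small $\alpha$, the iterates of the largest step algorithm always converge.
- For $0<p<1$, $\alpha\le1/4$ and almost every optimal face of dimension between $2$ and $n-2$, *every* infinite sequence fails to converge. The distance travelled grows linearly with the number of iterations, although $\mu$ decreases geometrically. For small $\alpha$, infinite sequences arise from an open set of starting points.
- The optimal face of a linear program is a product, and needs a separate study. We make it for $p=1/2$ and $\alpha\le1/4$, under conditions on the dimensions of the two factors. If the factors are generic and one involves at least three times as many variables as the other, the iterates fail to converge from almost every starting point. The ratio three is best possible.

The proofs rest on a map of the weights $w=xs/\mu$ that does not depend on the problem. If the iterates came to rest, their weights would follow this map. Its orbits accumulate only at vectors with at most three distinct components, and a generic face cannot remain at rest under such weights.

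The largest step algorithm was studied by McShane (1994) and Gonzaga (1997). Further results on convergence of iterates, all for the usual centering equation, are due to Tapia, Zhang and Ye (1995), Gonzaga and Tapia (1997), Bonnans and Potra (1997) and Potra (2001). The technique of transforming the centering equation, and the direction with $p=1/2$, are from Darvay (2003).

Negative results are known for affine-scaling methods with long steps, through the examples of Hall and Vanderbei (1993) and Mascarenhas (1997). The work closest to ours in method is that of Bruin, Fokkink, Gu and Roos (2014). They neglect the second order term in a primal-dual affine-scaling step, obtain a problem-independent map of the products $xs$, and study its cycles. Their link with the actual algorithm is experimental. We use the same kind of reduction, for a different map. Its concentration on a few values recalls the analysis of steepest descent by Akaike (1959), and we prove it with the cross-ratio technique of one-dimensional dynamics (de Melo and van Strien 1993). We know of no earlier proof of generic nonconvergence for a polynomial path following method.

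Section 2 collects facts about (P), and §3 states the algorithm and the theorems. Section 4 is an independent study of the weight map. Section 5 analyzes one iteration, and §6 proves the negative results.

*Conventions.* Products, quotients and powers of vectors are componentwise. We write $e$ for the vector of ones, $\langle y\rangle=e^Ty/n$, and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ may depend on the problem, $p$ and $\alpha$. Those in $O_p(\cdot)$ depend only on $p$. The notation $y\approx t$ means that the components of $y/t$ lie between two positive constants. On a manifold, "null" and "almost every" refer to Lebesgue measure in charts.

**2. The problem and its optimal face.** Let $F^0$ be the set of feasible pairs with $x,s>0$. On $F^0$ define

$$
\mu=\langle xs\rangle,\qquad w=xs/\mu,\qquad \delta=\|w-e\|.
$$

For $0<\alpha\le1/4$, let $\mathcal N_\alpha$ and $\mathcal S_\alpha$ be the subsets of $F^0$ where $\delta\le\alpha$ and $\delta=\alpha$, respectively. The weights of points in $\mathcal S_\alpha$ form the sphere

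$$
\Sigma=\{w\in\mathbb R^n\mid \langle w\rangle=1,\ \|w-e\|=\alpha\}.
$$

Following Bonnans and Gonzaga, we exchange $x_i$ and $s_i$ where necessary so that $s=0$ at all solutions. This does not affect the algorithm. The optimal face is then $\{(x,0)\mid x\in\mathcal A,\ x\ge0\}$, and we write

$$
\mathcal A=\{x\mid Qx=b\},\qquad L=\ker Q,\qquad V=L^\perp,\qquad m=\dim L.
$$

We use the following facts; see Bonnans and Gonzaga (1996, §§2–3 and Lemma 5.1).

- The optimal face is bounded, so $b\ne0$. Its analytic center $x^*$ is the only positive $x\in\mathcal A$ with $x^{-1}\in V$.
- The map $(x,s)\mapsto xs$ is a bijection from $F^0$ onto the open positive orthant, with nonsingular derivative.
- On the part of $\mathcal N_\alpha$ where $\mu$ is below a given bound, $x\approx1$ and $s\approx\mu$.
- The solutions of $Qu+Rv=0$ form a space of dimension $n$, and all have $v\in V$.

*A parametrization.* The solutions with $v=0$ form $L\times\{0\}$, so by counting dimensions every $v\in V$ occurs. Hence there is a linear map $K:V\to V$, with $v^TKv\ge0$, such that

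$$
Qx+Rs=b\iff s\in V\ \text{ and }\ x=x^*+\ell+Ks\ \text{ for some }\ell\in L. \tag{1}
$$

Call an affine subspace *admissible* if it meets the open positive orthant in a nonempty bounded set. Through (1), any admissible $\mathcal A$ and any monotone $K$ define a problem satisfying our hypotheses. The admissible subspaces of dimension $m<n$ form a nonempty open subset of the manifold of all $m$-dimensional affine subspaces, whose dimension is $(m+1)(n-m)$. This gives the meaning of "almost every optimal face".

The scaling $(x,s)\mapsto(x/x^*,x^*s)$ also leaves the algorithm unchanged. For a fixed problem we may therefore assume $x^*=e$, and then $e\in V$.

**3. Main results.** Fix $p>0$ and put $q=1-p$.

*The transformed Newton step.* With $\lambda=\gamma^p$, the linearization of $(xs)^p=(\gamma\mu)^pe$ is

$$
su+xv=\frac{\mu}{p}(\lambda w^q-w),\qquad Qu+Rv=0. \tag{2}
$$

We write $(x(\lambda),s(\lambda))=(x+u,s+v)$. This point is an affine function of $\lambda$.

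ALGORITHM 3.1. *Largest step algorithm with exponent $p$. Data:* $0<\alpha\le 1/(4\max\{1,p\})$, $(x^0,s^0)\in\mathcal N_\alpha$.

> $k:=0$, $\ \bar\lambda:=1-p\alpha/(2\sqrt n)$.
>
> REPEAT
>
> $\quad$ Solve (2) at $(x^k,s^k)$.
>
> $\quad\lambda_k:=\inf\{\lambda\in[0,\bar\lambda]\mid (x(\lambda'),s(\lambda'))\in\mathcal N_\alpha\text{ for all }\lambda'\in[\lambda,\bar\lambda]\}$.
>
> $\quad(x^{k+1},s^{k+1}):=(x(\lambda_k),s(\lambda_k))$, $\ k:=k+1$.
>
> UNTIL $\mu_k=0$.

The value $\bar\lambda$ gives a short step, from which the search begins. The new point is either an exact solution or a point of $\mathcal N_\alpha$. In the second case it lies in $\mathcal S_\alpha$ whenever $\lambda_k>0$.

THEOREM 3.2. (i) *Algorithm 3.1 is well defined, and $\mu_{k+1}\le(1-0.08\,\alpha/\sqrt n)\,\mu_k$.*

(ii) *If $p\ge1$ and $\alpha$ is below a positive bound depending only on $p$, every infinite sequence of iterates converges to a strictly complementary solution.*

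*Nonconvergence.* The next theorem shows that (ii) fails for every $p<1$.

THEOREM 3.3. *Fix $0<p<1$, $\alpha\le1/4$ and $2\le m\le n-2$. If $p=1/2$, it suffices that $1\le m\le n-2$. For almost every admissible $\mathcal A$ of dimension $m$, and every monotone $K$, the following hold.*

(i) *There are $c,\bar\mu>0$ and an integer $k_0$ such that every infinite sequence of iterates satisfies*

$$
\max_{k\le i<k+k_0}\|x^{i+1}-x^i\|\ge c\qquad\text{whenever }\mu_k\le\bar\mu .
$$

(ii) *If $\alpha$ is below a positive bound depending only on $p$, the sequence is infinite for a nonempty open set of starting points.*

(iii) *If $p=1/2$ and $m\le n-3$, the sequence is infinite for almost every starting point in $\mathcal N_\alpha$.*

In a primal-dual pair of linear programs, $\mathcal A$ is the product of the affine hulls of the primal and dual optimal faces. Products form a null set, so they need their own statement.

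Let the indices be split into blocks $I_1,I_2$ of sizes $n_1\ge n_2\ge1$. Let $\mathcal A=\mathcal A_1\times\mathcal A_2$, where $\mathcal A_j\subset\mathbb R^{I_j}$ is admissible and has dimension $m_j$. Define

$$
\vartheta_1=\arcsin\Big(\alpha\sqrt{\frac{n_2}{n\,n_1}}\Big),\qquad
\vartheta_2=\arcsin\Big(\alpha\sqrt{\frac{n_1}{n\,n_2}}\Big).
$$

THEOREM 3.4. *Let $p=1/2$ and $\alpha\le1/4$. Assume that $1\le m_1\le n_1-2$, and that $m_2\ge1$ or $n_2=1$.*

(i) *Let $\vartheta_2>3\vartheta_1$. For almost every $(\mathcal A_1,\mathcal A_2)$, every monotone $K$ and almost every starting point in $\mathcal N_\alpha$, the sequence of iterates is infinite and $x^{k+1}-x^k$ does not tend to zero.*

(ii) *Let $\vartheta_2<3\vartheta_1$. For every such problem, a nonempty open set of starting points gives infinite sequences converging to $(x^*,0)$.*

Since $\arcsin$ is strictly convex on $[0,1]$, case (i) applies whenever $n_1\ge3n_2$. If $n_1<3n_2$, case (ii) applies for small $\alpha$.

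EXAMPLE: THE DISTANCE TO A FACET. Let $r\ge2$ and $n\ge r+2$, and consider

$$
\text{minimize } y_r\quad\text{subject to}\quad y\in\mathbb R^r,\quad y_r\ge0,\quad a_i^Ty\ge\beta_i\quad(i=1,\dots,n-1).
$$

Assume that the feasible set is an $r$-dimensional polytope with a facet in $y_r=0$. For almost all such data, the optimality conditions in the slacks and multipliers satisfy our hypotheses, with $n_1=n-1\geq3$, $n_2=1$ and $m_1=r-1$. The space $\mathcal A_1$ is the image of $\{y_r=0\}$ under $y\mapsto(a_i^Ty-\beta_i)_i$, and the map from the data to $\mathcal A_1$ is a submersion. Thus Theorem 3.4(i) applies to almost all of these programs. The smallest case is a quadrilateral in the plane.

**4. A map on the sphere of weights.** In this section $0<p<1$, $\alpha\le1/4$ and $n\ge3$. For $w\in\Sigma$ let

$$
\nu=w^q-\langle w^q\rangle w,\qquad t_-=\min_iw_i,\qquad t_+=\max_iw_i .
$$

The vector $\nu$ is nonzero and has mean zero. Its components are positive where $w_i$ is below a certain threshold, and negative where $w_i$ is above it. Therefore

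$$
\nu^T\varphi(w)<0\quad\text{for every strictly increasing }\varphi\text{ on }[t_-,t_+]. \tag{3}
$$

In particular $\nu^Tw<0$. The line through $w$ with direction $\nu$ thus meets $\Sigma$ in exactly one other point,

$$
Tw=w+A\nu,\qquad A=-2\nu^Tw/\|\nu\|^2>0. \tag{4}
$$

The map $T:\Sigma\to\Sigma$ is analytic and has no fixed point. It applies to all components of $w$ the same function

$$
g_w(t)=At^q-Ct,\qquad C=A\langle w^q\rangle-1 .
$$

LEMMA 4.1. *We have $g_w'<0$ on $[t_-,t_+]$. In particular $C>0$, and $T$ strictly reverses the order of the components.*

PROOF. Write $g=g_w$. By concavity it suffices to prove $g'(t_-)<0$. Suppose that $g'(t_-)\ge0$. The Cauchy–Schwarz inequality gives

$$
2t_+-3t_-=2(t_+-1)+3(1-t_-)-1\le\sqrt{13}\,\alpha-1<0 .
$$

Hence $(t_+/t_-)^p\le1+p/2$, and $C\le qAt_-^{-p}\le qAt_+^{-p}(1+p/2)$. It follows that

$$
g'(t_+)+\frac{g(t_+)}{t_+}=(1+q)At_+^{-p}-2C\ge p^2At_+^{-p}>0 .
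$$

Since $\nu$ is negative at the largest component of $w$, we have $g(t_+)<t_+$, and so $g'(t_+)>-1$. By concavity, $t+g(t)$ is strictly increasing on $[t_-,t_+]$. Now (3) yields the contradiction

$$
0=\|Tw\|^2-\|w\|^2=A\,\nu^T(w+g(w))<0. \qquad\square
$$

*Limit points of orbits.* An orbit is a sequence in $\Sigma$, indexed by $\mathbb N$ or $\mathbb Z$, with $w^{(k+1)}=Tw^{(k)}$.

LEMMA 4.2. *Any accumulation point of an orbit, as $k\to+\infty$ or as $k\to-\infty$, has at most three distinct components.*

PROOF. Fix four indices at which $w$ has strictly increasing or strictly decreasing values $t_1,\dots,t_4$, and set

$$
\chi(w)=\log\frac{(t_3-t_1)(t_4-t_2)}{(t_3-t_2)(t_4-t_1)}=\int_{t_1}^{t_2}\!\int_{t_3}^{t_4}\frac{dt'\,dt}{(t'-t)^2}.
$$

For $g=g_w$, the function $-g'$ is positive and strictly concave on $[t_-,t_+]$. Thus for $t\ne t'$ in this interval,

$$
\left|\frac{g(t')-g(t)}{t'-t}\right|>\frac{|g'(t)|+|g'(t')|}{2}\ge\sqrt{g'(t)g'(t')}.
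$$

Changing variables in the integral for $\chi(Tw)$, we obtain $\chi(Tw)<\chi(w)$.

Suppose that an accumulation point $\hat w$ has four distinct components, and use their indices to define $\chi$. By Lemma 4.1, $\chi(w^{(k)})$ is defined for all $k$. It is monotone in $k$, so it has a single limit in the direction considered. By continuity this limit equals both $\chi(\hat w)$ and $\chi(T\hat w)$, which is impossible. $\square$

For each partition of the indices into three nonempty classes, the points of $\Sigma$ that are constant on the classes form a circle. There are finitely many such circles, and $T$ maps each into itself. Together they contain all points with at most three distinct components.

*Weights with two values.* If $w\in\Sigma$ has two distinct components, the only other point of $\Sigma$ with the same level sets is $2e-w$. Hence $T$ exchanges $w$ and $2e-w$.

LEMMA 4.3. *Let $p=1/2$.*

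(i) *Let $w\in\Sigma$ have two level sets, with $|w_i-1|=\sin\vartheta$ on the first and $|w_i-1|=\sin\vartheta'$ on the second, where $\vartheta,\vartheta'\in(0,\pi/2)$. For $i$ in the first, define its multiplier*

$$
\kappa=g_w'(w_i)\,g_{2e-w}'(2-w_i)>0.
$$

*Then $\kappa-1$ has the sign of $\vartheta'-3\vartheta$.*

(ii) *Only finitely many $w\in\Sigma$ with at most three distinct components satisfy $T^2w=w$.*

PROOF. (i) Let $y,y'$ be the values on the first and second level sets. The function $g_w(t)-(2-t)$ is a polynomial of degree at most two in $\sqrt t$. It has constant term $-2$ and vanishes at $t=y,y'$. It therefore equals $-2(1-\sqrt{t/y})(1-\sqrt{t/y'})$, and

$$
-g_w'(y)=\frac{y-1+\sqrt{y/y'}}{y}.
$$

Apply this to $(y,y')=(1\mp\sin\vartheta,\,1\pm\sin\vartheta')$ and multiply. Using $\sqrt{1\pm\sin\vartheta}=\cos(\vartheta/2)\pm\sin(\vartheta/2)$, we get

$$
\begin{aligned}
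(\kappa-1)\cos^2\vartheta\cos\vartheta'
&=\cos\vartheta-\cos\vartheta'-2\sin\vartheta\,\sin\frac{\vartheta+\vartheta'}2\\
&=2\sin\frac{\vartheta+\vartheta'}2\Big(\sin\frac{\vartheta'-\vartheta}2-\sin\vartheta\Big).
\end{aligned}
$$

This proves (i).

(ii) Otherwise, by analyticity, $T^2$ is the identity on one of the circles. Let $I$ be the union of its two smallest classes, and take a point $w$ of the circle that is constant on $I$. The tangent vector at $w$ is supported in $I$ and has sum zero. Since $A$ and $C$ are symmetric functions of the components, their derivatives along this vector vanish. The same holds at $2e-w$. So the derivative of $T^2$ along the circle is the multiplier $\kappa$ of $I$.

But $|I|\le2n/3$ gives $\sin\vartheta'\le2\sin\vartheta$, and $2\sin\vartheta<\sin3\vartheta$ because $\sin\vartheta\le1/4$. By (i), $\kappa<1$, a contradiction. $\square$

**5. Study of the transformed step.** Define $G_\lambda(t)=(\lambda t^q-qt)/p$. From (2),

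$$
x(\lambda)s(\lambda)=\mu\,G_\lambda(w)+uv. \tag{5}
$$

*Reduction of the gap.* The first lemma uses standard estimates and proves Theorem 3.2(i).

LEMMA 5.1. *Let $(x,s)\in\mathcal N_\alpha$, with $\alpha$ as in Algorithm 3.1. The point $(x(\bar\lambda),s(\bar\lambda))$ lies in $F^0$, has proximity at most $0.9\alpha$, and has mean product at least $0.77\mu$. If $0\le\lambda\le\bar\lambda$ and $x(\lambda),s(\lambda)\ge0$, then*

$$
\langle x(\lambda)s(\lambda)\rangle\le(1-0.08\,\alpha/\sqrt n)\,\mu .
$$

PROOF. We have $|q|\alpha\le1/4$, and both $(1-\alpha)^{-1}$ and $(1-\alpha)^{-p}$ are at most $4/3$. Since $G_1(1)=1$, $G_1'(1)=0$ and $G_1''(t)=-qt^{-1-p}$, it follows that

$$
\|G_1(w)-e\|_1\le2\alpha/9,\qquad \|w^q-e\|\le1/3 .
$$

Put $\epsilon=\alpha/(2\sqrt n)$. For $\lambda=\bar\lambda$ the right-hand side in (2) is $\mu f$, where

$$
f=(e-w)-\epsilon e+r,\qquad r=G_1(w)-e-\epsilon(w^q-e).
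$$

Here $\|r\|\le\|r\|_1\le7\alpha/18$. As $e-w\perp e$, we get $\|f\|\le1.51\alpha$ and $\|f/\sqrt w\|^2\le0.77\alpha$.

Vectors with $a^Ta'\ge0$ satisfy $\|aa'\|\le\|a+a'\|^2/\sqrt8$ (Wright 1997, Lemma 5.3). Applied to $u\sqrt{s/x}$ and $v\sqrt{x/s}$, this gives $\|uv\|\le0.28\alpha\mu$. For $\theta\in[0,1]$,

$$
(x+\theta u)(s+\theta v)/\mu=(1-\theta)w+\theta\big((1-\epsilon)e+r+\theta uv/\mu\big)>0,
$$

so the new point lies in $F^0$. At $\theta=1$ this vector is within $0.67\alpha$ of $(1-\epsilon)e$, and its mean is at least $1-\epsilon-\|r\|\ge0.77$. This proves the first assertion.

For the second, the vector $sx(\lambda)+xs(\lambda)$ is nonnegative, and it increases with $\lambda$ up to $\mu(2w+f)$ at $\bar\lambda$. The arithmetic-geometric mean inequality gives $x(\lambda)s(\lambda)\le\mu(2w+f)^2/(4w)$. Finally,

$$
\Big\langle w+f+\frac{f^2}{4w}\Big\rangle\le1-\frac{\alpha}{2\sqrt n}+\frac{0.59\,\alpha}{n}\le1-\frac{0.08\,\alpha}{\sqrt n}.\qquad\square
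$$

*The scaled equations.* Put $z=s/\mu$ and $y=s(\lambda)/\mu$. By (1), $u=h+\mu K(y-z)$ with $h\in L$, and (2) becomes

$$
zh+xy+\mu\,z\,\big(K(y-z)\big)=G_\lambda(w),\qquad h\in L,\quad y\in V. \tag{6}
$$

For $x,z>0$ the map $(h,y)\mapsto zh+xy$ is invertible on $L\times V$. Indeed, a vector in its kernel satisfies $\sum_i z_ih_i^2/x_i=-h^Ty=0$. Since $x\approx1$ and $z\approx1$, dropping the term containing $\mu$ in (6) changes the solution by $O(\mu)$ when $\mu$ is small.

PROOF OF THEOREM 3.2(ii). For $p=1$ and $\alpha\le1/4$, this is Theorem 3.2 of Bonnans and Gonzaga (1996), recalled in §1.

Let $p>1$ and $\beta=1-1/p$. Since $G_0(w)=\beta w$, (6) gives $x(0)=x+O(\mu)$ and $s(0)/\mu=\beta z+O(\mu)$. Write $x(1)=x(e+a)$ and $s(1)=s(e+a')$. Interpolating for $\lambda\in[0,1]$,

$$
x(\lambda)=x(e+\lambda a)+O(\mu),\qquad
\frac{s(\lambda)}{\mu(\lambda+(1-\lambda)\beta)}=z(e+\lambda'a')+O(\mu), \tag{7}
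$$

where $\lambda'=\lambda/(\lambda+(1-\lambda)\beta)$ satisfies $\lambda\le\lambda'\le\min\{1,\lambda/\beta\}$.

Let $\zeta=w-e$. By (2), $a+a'=-\zeta+O_p(\alpha^2)$. By monotonicity, $\sum_iw_ia_ia_i'\ge0$. Hence $a,a'=O_p(\alpha)$ and $a^Ta'\ge-O_p(\alpha^3)$. In particular the vectors in (7) are positive for small $\alpha$ and $\mu$. Moreover,

$$
w(e+\lambda a)(e+\lambda'a')=e+\zeta+\lambda a+\lambda'a'+O_p(\lambda\alpha^2),
$$

and this vector has mean $1+O_p(\lambda\alpha)$. We also have

$$
\begin{aligned}
\|\zeta+\lambda a+\lambda'a'\|^2={}&\|\zeta\|^2-(2\lambda-\lambda^2)\|a\|^2-(2\lambda'-\lambda'^2)\|a'\|^2\\
&-2(\lambda+\lambda'-\lambda\lambda')\,a^Ta'+O_p(\lambda\alpha^3).
\end{aligned}
$$

The three coefficients in parentheses are at least $\lambda$ and are $O_p(\lambda)$. So this expression is at most

$$
\|\zeta\|^2-\lambda\|a+a'\|^2+O_p(\lambda\alpha^3)\le(1-\lambda)\alpha^2+O_p(\lambda\alpha^3).
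$$

For $\alpha$ small in terms of $p$, we conclude that $\delta(x(\lambda),s(\lambda))\le(1-\lambda/4)\alpha+O(\mu)$. Hence $\lambda_k=O(\mu_k)$, and $x^{k+1}-x^k=O(\mu_k)$ by (7). These increments are summable. Since $x^k\approx1$ and $s^k\to0$, the result follows. $\square$

*Infinite sequences.* For $p<1$ we must show that the algorithm does not always stop at an exact solution. The next lemma gives Theorem 3.3(ii).

LEMMA 5.2. *Let $0<p<1$, $m\le n-2$ and $x^*=e$. If $\alpha$ is small in terms of $p$, and $\bar\mu$ is then small enough, the set*

$$
U=\{(x,s)\in\mathcal N_\alpha\mid \delta>0.9\alpha,\ \|x-e\|<\alpha/3,\ \mu<\bar\mu\}
$$

*has nonempty interior in $F^0$ and is mapped into itself by an iteration.*

PROOF. Since $\dim V\ge2$, there is $\eta\in V$ orthogonal to $e$ with $\|\eta\|=0.95\alpha$. For small $t>0$, the pair $s=t(e+\eta)$, $x=e+Ks$ is interior to $U$.

Now take any point of $U$, and write $x=e+\ell+O(\mu)$, $z=e+\eta$, with $\ell\in L$ and $\eta\in V$. Choose $\bar\mu$ so that all terms $O(\mu)$ are at most $\alpha^2$. Then $\eta=O_p(\alpha)$ and $w-e=\ell+\eta+O_p(\alpha^2)$, so $\|\eta\|\ge\alpha/2$.

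Put $\sigma=(\lambda-q)/p$. Then $G_\lambda(1)=\sigma$, $G_\lambda'(1)=-q(1-\sigma)$, and $\lambda=\sigma+q(1-\sigma)$. Substitution in (6) shows that

$$
h=-\lambda\ell+O_p(\alpha^2),\qquad y=\sigma e-q(1-\sigma)\eta+O_p(\alpha^2).
$$

For $\sigma\in[q/4,1]$, the point $(x(\lambda),s(\lambda))$ is therefore positive, and its proximity is

$$
\|(1-\lambda)\ell-q(1/\sigma-1)\eta\|+O_p(\alpha^2).
$$

At $\sigma=q/4$ this is at least $3\alpha/2-O_p(\alpha^2)>\alpha$, because $\ell\perp\eta$. The search starts at $\sigma=1-\alpha/(2\sqrt n)$, so it ends at some $\sigma\ge q/4$. Thus $\lambda_k>q$, the new point lies in $\mathcal S_\alpha$, and

$$
\|x(\lambda_k)-e\|\le p\alpha/3+O_p(\alpha^2)<\alpha/3. \qquad\square
$$

*Null sets for Darvay's direction.* Let $\Psi$ be the map on $\mathcal N_\alpha$ defined by one iteration. Let $J$ be the set of indices at which some vector of $L$ is nonzero.

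LEMMA 5.3. *Let $p=1/2$, $m\le n-3$ and $|J|\ge3$. Every value of $\Psi$ is a solution or lies in $\mathcal S_\alpha$. The points mapped to solutions form a null set in $\mathcal N_\alpha$, which meets $\mathcal S_\alpha$ in a null set of $\mathcal S_\alpha$. The same holds for the points mapped into any given null subset of $\mathcal S_\alpha$.*

PROOF. Put $d=\sqrt{x/s}$, $D=\operatorname{diag}(d)$ and $\tau=\lambda_k\sqrt\mu$. By (2), the point $(x^+,s^+)=\Psi(x,s)$ satisfies

$$
x^+/d+d\,s^+=2\tau e. \tag{8}
$$

It is a limit of points of $\mathcal N_\alpha$ with bounded $\mu$, so $x^+>0$. Hence $\lambda_k>0$, which gives the first assertion. We also have

$$
(QD^2+R)s=b,\qquad x=d^2s. \tag{9}
$$

(a) *The fibers of $\Psi$.* If $(QD^2+R)y=0$, then $y\in V$ and $y^TD^2y=y^TKy$ by (1). For small $\mu$ this forces $y=0$, since $d^2\approx1/\mu$. The determinant is analytic on the connected manifolds $F^0$ and $\mathcal S_\alpha$, so its zeros have lower dimension in each. We discard them.

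Given $(x^+,s^+)$ and $\tau$, (8) has at most $2^n$ solutions $d$. Each determines at most one remaining point through (9). The map $\Psi$ is semialgebraic, and so its fibers have dimension at most one. The remaining points mapped to solutions thus form a set of dimension at most $m+1\le n-2$. Since $\dim\mathcal S_\alpha=n-1$, the second assertion follows.

A semialgebraic map is smooth with locally constant rank outside a set of lower dimension (Bochnak, Coste and Roy 1998). By the bound on the fibers, this rank is $n-1$ for $\Psi$ on $\mathcal N_\alpha$, and at least $n-2$ for its restriction to $\mathcal S_\alpha$. Preimages of null sets under submersions are null. It remains to exclude rank $n-2$ on an open subset of $\mathcal S_\alpha$.

(b) *Exclusion of rank $n-2$.* The image of such a subset has dimension $n-2$. The points of $\mathcal S_\alpha$ with at most $n-2$ distinct products form a set of dimension $n-3$. So we can choose $(x^+,s^+)$ in the image such that at most one pair of the numbers $\pi_i=x_i^+s_i^+$ coincide. Its fiber contains a curve in $\mathcal S_\alpha$.

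By (8), there is then a choice of signs in

$$
d_i(\tau)=\big(\tau\pm\sqrt{\tau^2-\pi_i}\big)/s_i^+
$$

such that, for infinitely many $\tau$, the matrix in (9) is nonsingular and the solution of (9) satisfies

$$
n^2\|xs\|^2=(n+\alpha^2)(x^Ts)^2. \tag{10}
$$

This is the equation $\delta=\alpha$. A nonzero algebraic function has finitely many zeros, so (10) is an identity in the field generated over $\mathbb R(\tau)$ by the square roots.

For distinct $\pi_i$, the polynomials $\tau^2-\pi_i$ are squarefree and coprime. The signs of the distinct square roots can therefore be changed independently by automorphisms of this field. Such changes preserve (10) and the nonvanishing of the determinant.

We arrange that exactly one index $j\in J$ carries the minus sign. First choose the sign of the repeated root, if there is one, so that at most one of its two indices carries a minus. Give all other indices a plus. If no index of $J$ now has a minus, change the sign at an index of $J$ outside the pair. One exists because $|J|\geq3$.

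As $\tau\to+\infty$, we have $d_j\approx1/\tau$ and $d_i\approx\tau$ for $i\in J\setminus\{j\}$. The solution of (9) has $s\in V$ by (1), and $s\ne0$ because $b\ne0$. Its orthogonality to a vector $\ell\in L$ with $\ell_j\neq0$ gives $|s_j|=O(\max_{i\in J\setminus\{j\}}|s_i|)$. Since $x_is_i=d_i^2s_i^2\geq0$ for all $i$,

$$
x_js_j=O(\tau^{-4})\max_i x_is_i .
$$

But (10) places all products between $1-\alpha$ and $1+\alpha$ times their positive mean. This contradiction ends the proof. $\square$

Almost every $\mathcal A$ of positive dimension has $J=\{1,\dots,n\}$. Theorem 3.3(iii) now follows from Lemma 5.3 by induction on the number of iterations.

**6. Motion along the optimal face.** From now on $0<p<1$. We first show that the weights follow $T$ when $x$ hardly moves.

LEMMA 6.1. *Consider any sequence of points $(x,s)\in\mathcal N_\alpha$ with $\mu\to0$. Assume that their successors $(x^+,s^+)$ are not solutions, and that $x^+-x\to0$. Then the successors eventually lie in $\mathcal S_\alpha$. If the weights of the points tend to $\bar w\in\Sigma$, those of the successors tend to $T\bar w$.*

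PROOF. We have $u\to0$ and $v=s^+-s=O(\mu)$. By (5),

$$
\sigma\,w(x^+,s^+)=G_\lambda(w)+o(1),\qquad \sigma=\mu(x^+,s^+)/\mu\in(0,1).
$$

The left-hand side is positive, so $\liminf\lambda\ge q(1-\alpha)^p>0$. This proves the first assertion.

Along any subsequence on which $\sigma$, $\lambda$ and the new weights converge, the limits satisfy $\sigma\hat w=G_\lambda(\bar w)$ with $\hat w\in\Sigma$. Here $\sigma>0$, since $G_\lambda(\bar w)=0$ would make $\bar w$ constant. Thus $\hat w$ is a combination of $\bar w^q$ and $\bar w$ with mean one, in which $\bar w^q$ has a positive coefficient. By (4), $\hat w=T\bar w$. $\square$

*Regular faces.* Every interior point satisfies $w/x=s/\mu\in V$. If $x$ is at rest, this relation must hold along a whole orbit of $T$, which motivates the following definition.

Let $I$ be a set of indices. An affine subspace of $\mathbb R^I$, with direction space $L'$, is *regular* if it has this property: whenever $x$ is a positive point of it, $w\in\Sigma$ has at most three distinct components, and

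$$
(T^kw)_I/x\perp L'\qquad(k=0,1,2),
$$

the subvector $w_I$ is constant.

LEMMA 6.2. *Let $m'\ge2$, or let $m'=1$ and $p=1/2$. Almost every affine subspace of $\mathbb R^I$ of dimension $m'$ is regular.*

PROOF. Consider a smooth $j$-parameter family of $r$-dimensional subspaces $E\subset\mathbb R^I$. Form all affine spaces $x+\operatorname{diag}(x)H$, where $x>0$ and $H$ is an $m'$-dimensional subspace of some $E^\perp$. If there are any, they are the smooth image of a manifold of dimension

$$
|I|+j+m'(|I|-r-m')=(m'+1)(|I|-m')-\big((r-1)m'-j\big).
$$

So they form a null set when $(r-1)m'>j$.

Suppose that $w$ violates regularity. Then $w$ lies on one of the circles of §4, and $w_I$ is not constant. The positive vectors $w_I$ and $(Tw)_I$ are oppositely ordered by Lemma 4.1, and hence independent. For $m'\ge2$, apply the count to their span, with $r=2$ and $j=1$.

For $m'=1$ and $p=1/2$ there are three cases.

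- If $w_I$, $(Tw)_I$, $(T^2w)_I$ are independent, use $r=3$, $j=1$.
- If $w_I$ has two values, these vectors span the same plane as the indicator vectors of its level sets. There are finitely many such planes, so use $r=2$, $j=0$.
- If $w_I$ has three values and the vectors are dependent, then $w$, $Tw$, $T^2w$ are dependent too. Having mean one, they lie on a line. This line meets $\Sigma$ in two points, so $T^2w=w$. By Lemma 4.3(ii) we can again use $r=2$, $j=0$. $\square$

PROOF OF THEOREM 3.3. Only (i) remains. By Lemma 6.2 we may assume that $\mathcal A$ is regular for $I=\{1,\dots,n\}$. This condition does not involve $K$.

If (i) fails, then for every $j$ there is a run of $j$ consecutive nonterminal iterations with $\mu\le1/j$, in which every increment of $x$ has norm below $1/j$. By Lemma 6.1, after dropping the first iteration we may assume that the runs start in $\mathcal S_\alpha$.

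Pass to a subsequence on which the first vectors $x$ converge to $\bar x$ and the first weights to $\bar w\in\Sigma$. Then $\bar x\in\mathcal A$ and $\bar x>0$. For each fixed $k$, the vectors $x$ reached after $k$ iterations also tend to $\bar x$, and their weights tend to $T^k\bar w$ by Lemma 6.1. Hence $(T^k\bar w)/\bar x\in V$ for all $k$.

By continuity, the same relations hold for any accumulation point $\hat w$ of this orbit. By Lemma 4.2, $\hat w$ has at most three distinct components. Regularity makes $\hat w$ constant, which contradicts $\hat w\in\Sigma$. $\square$

*Product faces.* Assume now the hypotheses of Theorem 3.4. Then $L$ and $V$ split along the two blocks. Let $w^+$ and $w^-=2e-w^+$ be the two points of $\Sigma$ that are constant on each block. On $I_j$ their components differ from $1$ by $\sin\vartheta_j$. Let $\kappa_j$ be the multiplier of $I_j$. Since $\vartheta_1\le\vartheta_2$, Lemma 4.3 gives

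$$
0<\kappa_2<1,\qquad \kappa_1>0,\qquad \operatorname{sign}(\kappa_1-1)=\operatorname{sign}(\vartheta_2-3\vartheta_1). \tag{11}
$$

The cycle $w^\pm$ is compatible with $x=x^*$, so we must examine its stability. Scale so that $x^*=e$. Use coordinates $(\ell,z,\mu)\in L\times V\times\mathbb R$, with

$$
x=e+\ell+\mu Kz,\qquad s=\mu z,\qquad \langle xz\rangle=1 .
$$

Near the points $P^\pm=(0,w^\pm,0)$, the map $(\ell,z)\mapsto xz$ has an invertible derivative. There the condition $xz\in\Sigma$ defines an analytic manifold $\mathcal M$ of dimension $n-1$, whose part $\mu>0$ is open in $\mathcal S_\alpha$.

LEMMA 6.3. *Near $P^\pm$, the map $\Psi$ extends analytically to a map with values in $\mathcal M$ that exchanges $P^+$ and $P^-$. The derivative of $\Psi^2$ on $\mathcal M$ at $P^\pm$ has $n_1-m_1-1\ge1$ eigenvalues equal to $\kappa_1$. Its remaining eigenvalues lie in $(0,1)$.*

PROOF. Let $w=w^\pm$. The solution of (6) is analytic near $P^\pm$. Vectors that are constant on each block belong to $V$, so at $P^\pm$ this solution is $h=0$, $y=G_\lambda(w)$. Its mean is positive when $\lambda>q/\langle w^q\rangle$, and the new weight is then

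$$
w+A_\lambda\nu,\qquad A_\lambda=\frac{\lambda}{\lambda\langle w^q\rangle-q}.
$$

On this range $A_\lambda$ decreases from $+\infty$ to $1/\langle w^q\rangle$, with nonzero derivative. Since $C>0$, it takes the value $A$ of (4) at a unique $\lambda^*$. The proximity is below $\alpha$ exactly for $\lambda>\lambda^*$, and it crosses $\alpha$ transversally at $\lambda^*$. Letting $\mu\downarrow0$ in Lemma 5.1 shows that $\lambda^*<\bar\lambda$.

By compactness and the implicit function theorem, the parameter chosen by the algorithm at nearby points is the analytic continuation of $\lambda^*$. The extension of $\Psi$ is

$$
(\ell,z,\mu)\mapsto(\ell+h,\ y/\sigma,\ \sigma\mu),\qquad \sigma=\langle x(\lambda)y\rangle .
$$

It exchanges $P^\pm$ and preserves $\{\mu=0\}$. Transversally to this set it multiplies by $\sigma$, which lies in $(0,1)$ by Lemma 5.1.

The tangent space of $\mathcal M\cap\{\mu=0\}$ consists of the pairs $(\xi,\eta)\in L\times V$ such that $\eta$ has sum zero on each block. Write $G=G_{\lambda^*}=\sigma g_w$. Differentiating (6) with $\lambda$ fixed gives

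$$
w\,\dot h+G(w)\xi+\dot y=G'(w)(w\xi+\eta).
$$

Multiplication by a vector constant on each block preserves $L$ and $V$. Separating the two components, we obtain

$$
\dot h=\big(G'(w)-G(w)/w\big)\xi=-\lambda^*w^{-p}\xi,\qquad \dot y=G'(w)\eta .
$$

The variation of the new products has sum zero on each block. So the variations of $\sigma$ and of the proximity vanish, and therefore that of the chosen $\lambda$ vanishes too. The derivative of $\Psi$ on this tangent space is thus

$$
(\xi,\eta)\mapsto\big((e-\lambda^*w^{-p})\xi,\ g_w'(w)\eta\big).
$$

The inequality $G'(w_i)<0$ from Lemma 4.1 means that $\lambda^*w_i^{-p}<1$, so the factors acting on $\xi$ lie in $(0,1)$. Over two steps, the part of $\eta$ in $I_j$ is multiplied by $\kappa_j$. This part ranges over a space of dimension $n_j-m_j-1$, and (11) completes the proof. $\square$

PROOF OF THEOREM 3.4. In case (ii), all eigenvalues in Lemma 6.3 lie in $(0,1)$, so the cycle $P^\pm$ is attracting in $\mathcal M$. Any point of $\mathcal N_\alpha$ sufficiently close to $P^+$ is mapped into its basin. Along the resulting sequence $\mu$ stays positive, and $(x^k,s^k)\to(x^*,0)$.

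For (i), Lemma 6.2 allows us to assume that $\mathcal A_1$ is regular, and that $\mathcal A_2$ is regular (which is automatic if $n_2=1$). We may also assume $I_1\subset J$. Since $n_1\ge3$ and $m\le(n_1-2)+(n_2-1)=n-3$, Lemma 5.3 applies. Thus almost every starting point gives an infinite sequence.

Consider an infinite sequence with $x^{k+1}-x^k\to0$. Let $\Omega$ be the set of accumulation points of $(x^k,w(x^k,s^k))$. It is compact, and its points satisfy $x\in\mathcal A$, $x>0$, $w\in\Sigma$ and $w/x\in V$. By Lemma 6.1, the map $(x,w)\mapsto(x,Tw)$ sends $\Omega$ into itself. Taking limits of predecessors shows that it is onto.

Fix $(x,w)\in\Omega$. There is then an orbit $(w^{(k)})_{k\in\mathbb Z}$ through $w$ with $(x,w^{(k)})\in\Omega$ for all $k$. By Lemma 4.2 and regularity, its accumulation points in both directions are constant on each block. So they belong to $\{w^+,w^-\}$.

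For two indices $i,i'\in I_j$, let $\Delta_k=|w_i^{(k)}-w_{i'}^{(k)}|$. As $k\to\pm\infty$ we have $\Delta_k\to0$, and the mean value theorem gives

$$
\Delta_{k+2}=(\kappa_j+o(1))\,\Delta_k .
$$

By Lemma 4.1, either all $\Delta_k$ vanish or none does. The second alternative is impossible for $j=1$, since $\kappa_1>1$ and $\Delta_k\to0$ as $k\to+\infty$. It is impossible for $j=2$, since $\kappa_2<1$ and $\Delta_k\to0$ as $k\to-\infty$. Hence $w\in\{w^+,w^-\}$. Both $w^+/x$ and $w^-/x$ then lie in $V$. So does their average $x^{-1}$, and therefore $x=x^*$.

We have shown that the sequence approaches the cycle $P^\pm$. By Lemma 6.3, these points are hyperbolic fixed points of the local diffeomorphism $\Psi^2$ of $\mathcal M$, with an eigenvalue greater than one. By the stable manifold theorem (Shub 1987), the points whose forward orbits stay in a sufficiently small neighborhood of the cycle lie in a submanifold of positive codimension. Its part $\mu>0$ is a null subset of $\mathcal S_\alpha$ that does not depend on the sequence, and the sequence eventually enters it. By Lemma 5.3 and induction, the starting points whose sequences ever enter this set form a null set. This proves (i). $\square$

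*Concluding remarks.* For the largest step rule in small neighborhoods, the convergence theorem of Bonnans and Gonzaga extends to every exponent above $1$ and to none below it. Neither a smaller neighborhood nor an exponent closer to $1$ removes the obstruction. The special role of $p=1$ can be seen in (6). At $\mu=0$, a step with $\lambda>0$ leaves $x$ at rest exactly when $w^q/x\in V$. For $q=0$ this says $x=x^*$, whatever the weights are. For $q\ne0$ the condition involves the weights, which keep moving when $p<1$.

The negative results concern the largest step rule, and say nothing against Darvay's original method with a fixed short update. The constant $c$ in Theorem 3.3 comes from a compactness argument and may be small. Theorem 3.4 is proved only for $p=1/2$, and it does not cover products in which the second factor is a single point with more than one coordinate.
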